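\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\lc}{\mathsf c}

\title{Recognizing Stationary Markovian Arrival Processes,\\
Criteria and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational arrival process (RAP) is a point process whose likelihoods are
given by two finite real matrices $C$ and $D$. For stationary processes we
study four questions: (I) Is a given RAP a Markovian arrival process (MAP)?
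(II) Is a given MAP a Cox process? (III) Is a given Cox MAP a Markov
modulated Poisson process (MMPP)? (IV) Is a given MAP a Markovian switched
Poisson process (MSPP)? We prove that a RAP is a MAP with all rates positive
if and only if its hazard rate, given the observed past, is bounded away
from zero and forgets that past exponentially fast. In each order, the RAPs
that are not MAPs of any order form a Lebesgue null set. We characterize the
Cox RAPs through the spectral projections of $D$, and show that for each
fixed diagonal $D$ almost all of them are MMPPs. In general, however, all
four questions are undecidable, already for rational matrices whose order is
below a fixed bound. For (I) this holds even when all likelihoods are
strictly positive. Hence O'Cinneide's characterization of phase-type
distributions has no algorithmically checkable counterpart for the full
class of MAPs, of MMPPs or of MSPPs, and the number of phases needed has no
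computable bound.
\end{abstract}

\section{Introduction}

The Markovian Arrival Process (MAP), which goes back to \cite{neuts}, is the
standard input model of matrix analytic methods. It is driven by a finite
Markov chain with generator $Q=C+D$, where the rates in $D$ produce events
and those in $C$ do not. A diagonal $D$ gives a Markov Modulated Poisson
Process (MMPP), which is a Cox process. A diagonal $C$ gives a Markovian
Switched Poisson Process (MSPP). If the sign constraints on $C$ and $D$ are
dropped, and one only asks that the likelihood formula stay non-negative,
the result is a Rational Arrival Process (RAP) \cite{ab}.

These classes are defined by the shape of the matrices, yet one process has
many representations of different shapes and orders. It is therefore natural
to ask how membership shows itself in the law of the process. Asanjarani and
Nazarathy \cite{an} study four burstiness properties from this angle. They
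prove them for all MSPPs, examine them for MMPPs, and close by turning to
characterization problems. There they point to the test of Bean and Green
\cite{bg} for whether a MAP is Poisson. We take up the same problem for the
larger classes. All processes are stationary, and the representation sought
may have any finite order.
\begin{description}
\item (I) Is a given RAP a MAP?
\item (II) Is a given MAP a Cox process?
\item (III) Is a given MAP, known to be a Cox process, an MMPP?
\item (IV) Is a given MAP an MSPP?
\end{description}

For a single inter-event time, (I) is answered by O'Cinneide's theorem
\cite{oc}. A law on $(0,\infty)$ with rational Laplace transform is
phase-type exactly when its density is positive on $(0,\infty)$ and its
transform has a unique pole of maximal real part. Telek \cite{telek}
conjectured an analogue for RAPs. Peralta \cite{peralta} recently disproved
it, and left open what the correct conditions are. For renewal processes,
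the Cox property was characterized by Kingman \cite{kingman}.

We prove an analogue of O'Cinneide's theorem for MAPs with all rates
positive (Theorem~\ref{thm:char}). We also show that the answer to (I) is
yes outside a null set of matrices (Corollary~\ref{cor:ae}). For (II) we
give an exact criterion (Theorem~\ref{thm:cox}), and for each fixed diagonal
$D$ the answer to (III) is again yes outside a null set
(Theorem~\ref{thm:mmpp}). We then show that no checkable condition can cover
the remaining cases: (I)--(IV) are all undecidable for rational matrices of
bounded order (Theorem~\ref{thm:und}). In particular, no decidable condition
on the spectra of $C$ and $D$ turns Telek's conjecture into a
characterization.

The closest earlier work is in discrete time. The invariant cone criterion
for functions of Markov chains is due to Heller \cite{heller}, and
polyhedral approximation of cones is a standard device in positive
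realization \cite{bf}. Anderson \cite{anderson} and Vidyasagar \cite{vid}
construct hidden Markov models under forgetting assumptions. Lalley
\cite{lalley} obtains regeneration from exponential forgetting. The
irrational rotation that we use as an obstruction comes from \cite{fr}, and
also underlies \cite{peralta}. It is classical that non-negativity of matrix
products is undecidable \cite{paz,sontag}. We borrow the radix encoding from
that work, and our result on (II) is of the same kind. Questions (I), (III)
and (IV) need a different argument. In our instances the relevant
non-negativity always holds, and what is at issue is whether finitely many
phases suffice.

Section~\ref{sec:pre} fixes notation and collects tools.
Section~\ref{sec:main} contains the criteria, and Section~\ref{sec:und} the
undecidability results. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

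\paragraph*{Representations:} A \emph{representation} of order $p$ is a
triple $(\bpi,C,D)$, consisting of a real row vector and two real
$p\times p$ matrices, such that $Q=C+D$ satisfies
\[
\bpi Q=0,\qquad Q\one=0,\qquad \bpi\one=1 .
\]
A change of basis turns any non-zero column vector into $\one$, so in
constructions we allow another vector to play its role.

A \emph{record} $\omega=(t_0,\dots,t_n)$, with $t_i\ge0$, describes a window
of duration $\sum t_i$ that is cut by $n$ events into pieces of lengths
$t_i$. Its \emph{size} is $|\omega|=n+\sum t_i$. We write $\omega'\omega$
for the window $\omega'$ followed by $\omega$. Put
\[
M(\omega)=e^{Ct_0}De^{Ct_1}\cdots De^{Ct_n},\qquad
L(\omega)=\bpi M(\omega)\one .
\]
Summing over $n$ and integrating over the event times gives
\begin{equation}\label{eq:dyson}
\int_{\text{duration }t}M(\omega)\,d\omega=e^{Qt}.
\end{equation}
Hence, if $L\ge0$, then $L$ is the likelihood of a time-stationary point
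process, which we call a \emph{RAP}. When $L(\omega)>0$, the hazard rate
after observing $\omega$ is
\[
h(\omega)=\frac{\bpi M(\omega)D\one}{\bpi M(\omega)\one}.
\]

\paragraph*{Equivalence:} Two representations are \emph{equivalent} if they
have the same $L$. By Taylor expansion, this means that they give the same
number $\bpi\Phi(C,D)\one$ for every non-commutative polynomial $\Phi$. For
orders $p$ and $p'$ it suffices to check monomials of degree less than
$p+p'$. Every representation is equivalent to a \emph{minimal} one, in which
the vectors $\bpi\Phi(C,D)$ span the whole space and so do the vectors
$\Phi(C,D)\one$. See \cite[Chapter~2]{br}. In a minimal representation the
vectors $\bpi M(\omega)$, and the vectors $M(\omega)\one$, also span.

A RAP is a \emph{MAP} if it has a representation in which $\bpi$, $D$ and
the off-diagonal entries of $C$ are non-negative. It is an \emph{MMPP} if in
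addition $D$ can be taken diagonal, and an \emph{MSPP} if $C$ can. We do not
require irreducibility. A \emph{positive MAP} has such a representation with
all entries of $D$ and all off-diagonal entries of $C$ strictly positive.

\paragraph*{Cones:} The first lemma is a continuous-time form of the
criterion in \cite{heller}.

\begin{lemma}\label{lem:cone}
Let $(\bpi,C,D)$ be a representation, and let $K\ni\bpi$ be the convex cone
generated by row vectors $v_1,\dots,v_m$ with $v_i\one>0$. Suppose that for
some $\tau>0$ every $v_i(I+\tau C)$ is interior to $K$.
\begin{enumerate}
\item[(a)] If every $v_iD$ is interior to $K$, the representation is
equivalent to a positive MAP of order $m$.
\item[(b)] If every $v_i$ is a left eigenvector of $D$ with non-negative
eigenvalue, it is equivalent to an MMPP of order $m$ with all switching
rates positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $v_i\one=1$, and let $V$ have rows $v_i$. An interior point of
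$K$ is a combination of all the $v_i$ with strictly positive coefficients.
So $VC=C'V$ and $VD=D'V$, where $I+\tau C'$ has positive entries, and $D'$
has positive entries in case (a) and is non-negative diagonal in case (b).
The matrix $Q'=C'+D'$ is a generator, since $Q'\one=Q'V\one=VQ\one=0$.

Write $\bpi=\eta V$ with $\eta$ a probability vector. Then
$\eta e^{Q't}V=\bpi$ for all $t$. So $\bpi'=\lim_{t\to\infty}\eta e^{Q't}$
is stationary for $Q'$ and satisfies $\bpi'V=\bpi$. Finally,
$\bpi'\Phi(C',D')\one=\bpi'V\Phi(C,D)\one=\bpi\Phi(C,D)\one$.
\end{proof}

\begin{lemma}\label{lem:sand}
Let $K$ be a closed convex cone with $\bpi$ in its interior and with
$x\one>0$ for all $x\in K\setminus\{0\}$.
\begin{enumerate}
\item[(a)] Suppose that $Ke^{Gt}\subset K$ for all $t\ge0$, and let $\eps>0$
and $\beta\in\R$. Then for small $\tau>0$ the matrix
$I+\tau(G+\eps\one\bpi-\beta I)$ maps $K\setminus\{0\}$ into the interior
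of $K$.
\item[(b)] If finitely many matrices map $K\setminus\{0\}$ into the interior
of $K$, then some finitely generated cone $K'\subset K$ contains $\bpi$ and
all these images in its interior.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $K_1=\{x\in K:x\one=1\}$ is compact. In (a), the image of $x\in K_1$
is $(1-\tau\beta)xe^{G\tau}+\tau(\eps\bpi+O(\tau))$, uniformly in $x$. For
small $\tau$ the first term lies in $K$ and the second in its interior.

In (b), $\bpi$ and the images of $K_1$ form a compact subset of the interior
of $K$. Cover it by finitely many open cubes whose closures lie in that
interior, and let $K'$ be generated by their vertices.
\end{proof}

\paragraph*{Rational series:} A real function $f$ on the words over a finite
alphabet is a \emph{rational series} of order $d$ if
$f(y_1\cdots y_k)=\mu A_{y_1}\cdots A_{y_k}\nu$ for a row vector $\mu$,
matrices $A_y$ of order $d$ and a column vector $\nu$. It is
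\emph{$\R_+$-rational} if it has such a form, of some order, with all entries
non-negative. Sequences are the case of a one-letter alphabet. We use the
following standard facts \cite{br}.
\begin{description}
\item (S1) Both classes are closed under sums and pointwise products. Use
direct sums and Kronecker products.
\item (S2) Suppose that a deterministic finite automaton accepts a set
$\mathcal L$ of words, and writes a word $v(w)$ while reading $w$. Both
classes are closed under passing from $f$ to
$w\mapsto 1_{\mathcal L}(w)f(v(w))$. Use one block for each state.
\item (S3) Suppose that $f\ge0$, and that for some $n_0$ all the series
$w'\mapsto f(ww')$ with $|w|=n_0$ are $\R_+$-rational. Then so is $f$. Use
one extra coordinate for each shorter word.
\item (S4) (Berstel's theorem, \cite[Chapter~8]{br}.) For an $\R_+$-rational
sequence, every pole of minimal modulus of the generating function is a
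positive number times a root of unity.
\end{description}

Let $\cos\theta=3/5$ and $\sin\theta=4/5$, and define the positive rational
sequence
\[
\rho_n=2^{-n}(2+\cos n\theta).
\]

\begin{lemma}\label{lem:rot}
For every $c>0$, the sequence $(c+\rho_n)_{n\ge0}$ is $\R_+$-rational. For
no $\beta>0$ is the sequence $(\beta^n\rho_n)_{n\ge1}$ $\R_+$-rational.
\end{lemma}

\begin{proof}
The vectors $(c,2^{-n}\cos n\theta,2^{-n}\sin n\theta)$ form an orbit of a
linear map. As $\frac12(\frac35+\frac45)<1$, this map preserves the cone
$|x_1|+|x_2|\le x_0$, which has four generators. The orbit eventually enters
the cone, and $x_0+x_1\ge0$ there. So a tail of $c+2^{-n}\cos n\theta$ is
$\R_+$-rational, and the first claim follows from (S1) and (S3).

The generating function of the second sequence has poles at $2/\beta$ and
$2e^{\pm i\theta}/\beta$, and no others. Since $2\cos\theta=6/5$ is not an
algebraic integer, $e^{i\theta}$ is not a root of unity. Now apply (S4).
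\end{proof}

\section{Main Results}\label{sec:main}

We begin with (I). For real $\eps$ put
\[
C_\eps=C+\eps(\one\bpi-2I),\qquad D_\eps=D+\eps\one\bpi .
\]
For $\eps>0$ this describes \emph{restarts}. At rate $2\eps$ the process is
replaced by an independent stationary copy, and each restart is counted as
an event with probability $1/2$. The operation is additive in $\eps$. It
also respects equivalence, because $\bpi\Phi(C_\eps,D_\eps)\one$ expands
into a polynomial in numbers of the form $\bpi\Phi'(C,D)\one$.

\begin{proposition}\label{prop:restart}
If $(\bpi,C,D)$ is a RAP, then $(\bpi,C_\eps,D_\eps)$ is a positive MAP for
every $\eps>0$.
\end{proposition}

\begin{proof}
Take the representation minimal. Let $K$ be the closed convex cone generated
by the vectors $\bpi M(\omega)$. It is invariant under $D$ and $e^{Ct}$, and
$xM(\omega)\one\ge0$ for all $x\in K$.

Suppose that $x\in K$ and $x\one=0$. By \eqref{eq:dyson}, the continuous
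non-negative function $xM(\omega)\one$ has integral $xe^{Qt}\one=0$ for each
duration $t$. So it vanishes, and $x=0$ by minimality. Similarly, suppose
that a column vector $z$ is non-negative on $K$ and $\bpi z=0$. Then
$\bpi M(\omega)z$ has integral $\bpi e^{Qt}z=0$, so $z=0$. Thus $\bpi$ is
interior to $K$, and Lemma~\ref{lem:sand} applies.

For $x\in K\setminus\{0\}$, the vector $xD_\eps=xD+\eps(x\one)\bpi$ is
interior to $K$. By Lemma~\ref{lem:sand}(a), so is $x(I+\tau C_\eps)$ for a
small $\tau$. Apply Lemma~\ref{lem:cone}(a) to the cone $K'$ given by
Lemma~\ref{lem:sand}(b).
\end{proof}

The next theorem says when restarts can be removed. The two inequalities in
(b) take the places of O'Cinneide's positivity and dominant pole conditions,
and they involve only the law of the process.

\begin{theorem}\label{thm:char}
For a RAP $(\bpi,C,D)$ the following are equivalent.
\begin{enumerate}
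\item[(a)] It is a positive MAP.
\item[(b)] $L>0$, and there are $h_0,A,\delta>0$ such that for all records
$\omega,\omega'$,
\[
h(\omega)\ge h_0,\qquad
|h(\omega'\omega)-h(\omega)|\le Ae^{-\delta|\omega|}.
\]
\item[(c)] $(\bpi,C_{-\eps},D_{-\eps})$ is a RAP for some $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:restart} shows that (c) implies (a).

Assume (a), and use a positive representation. Then $L>0$, and $h$ lies
between the smallest and the largest entry of $D\one$. By Birkhoff's theorem
\cite[Chapter~3]{seneta}, the positive matrices $D$ and $e^C$ are strict
contractions of Hilbert's projective metric, with images of finite diameter.
The matrices $e^{Cs}$, $s\ge0$, do not expand this metric. The product
$M(\omega)$ contains $n+\sum\lfloor t_i\rfloor\ge(|\omega|-1)/2$ factors
equal to $D$ or $e^C$. So the distance between $\bpi M(\omega')M(\omega)$
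and $\bpi M(\omega)$ is exponentially small for large $|\omega|$, uniformly
in $\omega'$. This gives (b).

Assume (b). We find an $\eps>0$ for which the likelihood in (c) is
non-negative. By continuity it suffices to consider a window $[0,T]$ with
events at distinct interior times. Let $\xi$ be Lebesgue measure plus a unit
mass at each event. Write $M(s,t)$, $L(s,t)$ and $h(s,t)$ for the record
seen in $(s,t]$, whose size is $\xi(s,t]$. Treating the two parts of $\xi$
separately shows that
\[
\int_{(s,t]}e^{-\delta\xi(s,s')}\,\xi(ds')\quad\text{and}\quad
\int_{(0,t]}e^{-\delta\xi(s,t]}\,\xi(ds)
\]
are at most $S(\delta)=1/\delta+1/(1-e^{-\delta})$.

Since $C\one=-D\one$, we have
\[
L(s,t)=\exp\Big(-\int_s^th(s,s')\,ds'\Big)
\prod_{\text{events }s'\in(s,t]}h(s,s'-).
\]
The ratio $L(0,t)/L(0,s)$ is the same expression with $h(0,\cdot)$ in place
of $h(s,\cdot)$. Put $b=\max(1,1/h_0)$. By (b), the logarithms of the two
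expressions differ by at most $AbS(\delta)$, and $L(0,s-)\le bL(0,s)$. Hence
\begin{equation}\label{eq:quasi}
L(0,s-)L(s,t)\le A_1L(0,t),\qquad A_1=be^{AbS(\delta)} .
\end{equation}

Define $y(t)$ like $\bpi M(0,t)$, but with $C-\eps\one\bpi$ and
$D-\eps\one\bpi$ in place of $C$ and $D$. The likelihood in (c) is
$e^{2\eps T}y(T)\one$. Variation of constants gives
\[
y(t)=\bpi M(0,t)-\eps\int_{(0,t]}\big(y(s-)\one\big)\,\bpi M(s,t)\,\xi(ds).
\]
Put
\[
u(t)=\frac{y(t)\one}{L(0,t)},\qquad
r(t)=\frac{y(t)\big(D\one-h(0,t)\one\big)}{L(0,t)} .
\]
Note that $\bpi M(s,t)(D\one-h(0,t)\one)=L(s,t)(h(s,t)-h(0,t))$, which
vanishes for $s=0$. So (b) and \eqref{eq:quasi} yield
\begin{equation}\label{eq:r}
|r(t)|\le\eps AA_1\int_{(0,t]}|u(s-)|\,e^{-\delta\xi(s,t]}\,\xi(ds).
\end{equation}
Between events, and at an event time $t$, we have respectively
\begin{equation}\label{eq:u}
u'=-r-\eps u,\qquad
u(t)=u(t-)+\frac{r(t-)-\eps u(t-)}{h(0,t-)} .
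\end{equation}

We claim that $\hat u(t)=u(t)e^{\delta\xi(0,t]/2}$, which starts at $1$, is
non-decreasing. If this holds on $[0,t]$, then
$0<u(s-)\le u(t)e^{\delta/2}e^{\delta\xi(s,t]/2}$ for $0<s\le t$. Then
\eqref{eq:r} gives
\[
|r(t)|\le\eps A_2u(t),\qquad A_2=AA_1e^{\delta/2}S(\delta/2).
\]
Choose $\eps$, independently of the record, so that
\[
\eps(1+A_2)<\min\big\{\delta/2,\ h_0(1-e^{-\delta/2})\big\}.
\]
Let $t^*$ be the supremum of the $t\le T$ for which $\hat u$ is
non-decreasing on $[0,t]$. If $t^*$ is an event time, the bound on $r$ holds
at $t^*-$, so by \eqref{eq:u} the jump of $\hat u$ is upwards. In either
case $\hat u$ is non-decreasing on $[0,t^*]$, and the bound holds at $t^*$.
If $t^*<T$, then \eqref{eq:u} shows that $\hat u'>0$ just to the right of
$t^*$, which is a contradiction. Hence $u(T)>0$, and (c) follows.
\end{proof}

The pairs $(C,D)$ that represent RAPs include an open subset of the space
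defined by $(C+D)\one=0$, namely those with all rates positive. In
comparison, examples such as that of \cite{peralta} are exceptional.

\begin{corollary}\label{cor:ae}
Fix $p$. In the vector space of pairs $(C,D)$ of order $p$ with
$(C+D)\one=0$, those that represent, with some $\bpi$, a RAP that is not a
MAP form a Lebesgue null set.
\end{corollary}

\begin{proof}
Let $\tilde Q$ be obtained by subtracting the last row of $Q$ from every
row. Then $Q=(I-\one\bpi)\tilde Q$. So representations correspond to triples
$(\bpi,\tilde Q,D)$ in which $\bpi\one=1$, and $\tilde Q$ has zero row sums
and zero last row. These triples form an affine space of dimension $2p^2-p$,
in which the RAPs are a closed set $\mathcal S$.

For fixed $\bpi$, adding restarts is a translation in a fixed non-zero
direction. By Proposition~\ref{prop:restart}, a line in this direction meets
$\mathcal S$ in the empty set, the whole line or a closed half-line. Only
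the endpoint of a half-line can fail to be a MAP. The set of endpoints is
Borel, being $\mathcal S$ minus its images under restarts with
$\eps=1,\frac12,\frac13,\dots$. It is null by Fubini's theorem. The map from
triples to pairs is a polynomial map between spaces of equal dimension, so
it preserves null sets.
\end{proof}

We turn to (II). The directing measure of a Cox process is not assumed to
have any particular form. It turns out that for a RAP it must have an
intensity with finitely many values.

\begin{theorem}\label{thm:cox}
If a RAP is a Cox process, then in a minimal representation $D$ is
diagonalizable with real non-negative eigenvalues. Conversely, take any
representation of a RAP in which $D$ has this property, with spectral
decomposition $D=\sum_a\lambda_aP_a$. The RAP is a Cox process if and only
if
\begin{equation}\label{eq:cox}
\bpi P_{a_0}e^{Qt_1}P_{a_1}\cdots e^{Qt_n}P_{a_n}\one\ge0
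\end{equation}
for all $n$, all $a_i$ and all $t_i\ge0$.
\end{theorem}

\begin{proof}
By \eqref{eq:dyson}, the factorial moment density at $s_1<\dots<s_k$ is
\begin{equation}\label{eq:fact}
\bpi De^{Q(s_2-s_1)}D\cdots e^{Q(s_k-s_{k-1})}D\one .
\end{equation}
For a Cox process directed by $\Lambda$, these are the moment densities of
$\Lambda$ \cite[Section~6.2]{dvj}. Fix $s_0<\dots<s_n$ with gaps $t_i$, and
consider the vector $(\Lambda(s_i,s_i+\eta]/\eta)_{i\le n}$. By
\eqref{eq:fact}, all its mixed moments converge as $\eta\downarrow0$. So
along a subsequence it converges in law, with its moments, to a non-negative
vector $(Z_0,\dots,Z_n)$. For all polynomials $\phi_i$,
\begin{equation}\label{eq:Z}
\E\prod_i\phi_i(Z_i)
=\bpi\phi_0(D)e^{Qt_1}\phi_1(D)\cdots e^{Qt_n}\phi_n(D)\one .
\end{equation}

Take one $\phi_i$ to be the square of the characteristic polynomial of $D$,
and the others to be $1$. This shows that $Z_i$ is almost surely one of the
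distinct real non-negative eigenvalues $\lambda_a$ of $D$. Let
$\psi(z)=\prod_a(z-\lambda_a)$. Then \eqref{eq:Z} vanishes whenever some
$\phi_i$ is a multiple of $\psi$. In a minimal representation this forces
$\psi(D)=0$, which is the first claim.

Now let $D=\sum_a\lambda_aP_a$. Each $P_a$ equals $\phi(D)$ for a squared
interpolation polynomial $\phi$. So \eqref{eq:Z} gives \eqref{eq:cox}, the
case of zero gaps following by continuity. Conversely, assume
\eqref{eq:cox}. Since $\sum_aP_a=I$, these numbers are consistent
finite-dimensional distributions of a stationary process with values
$\lambda_a$. It is stochastically continuous, so it has a measurable
version. The Cox process with this intensity has the factorial moment
densities \eqref{eq:fact}. On a bounded window they grow at most
geometrically in $k$, so they determine the law.
\end{proof}

For (III) we use restarts that are never counted as events.

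\begin{theorem}\label{thm:mmpp}
\begin{enumerate}
\item[(a)] The MMPPs with all switching rates positive are exactly the
processes $(\bpi,C+\eps(\one\bpi-I),D)$, where $\eps>0$ and $(\bpi,C,D)$ is
a Cox RAP.
\item[(b)] Fix a non-negative diagonal $D$. Among the real matrices $Q$ with
$Q\one=0$, those for which some $(\bpi,Q-D,D)$ is a Cox RAP but not an MMPP
form a Lebesgue null set.
\item[(c)] Suppose that a Cox RAP has a minimal representation of order $p$
in which each eigenvalue of $D$ has multiplicity at most two. Then it is an
MMPP of order $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a minimal representation of a Cox RAP. Let $K$ be the closed convex
cone generated by the vectors $\bpi X$, where $X$ is a product of matrices
$P_a$ and $e^{Qt}$. As in Proposition~\ref{prop:restart}, $K$ satisfies the
hypotheses of Lemma~\ref{lem:sand}. Here \eqref{eq:cox} replaces $L\ge0$,
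and summation over the indices $a_i$ replaces the integral
\eqref{eq:dyson}.

(a) Let $Q^\eps=Q+\eps(\one\bpi-I)$. Lemma~\ref{lem:sand} gives $\tau>0$ and
a finitely generated $K'\subset K$ whose interior contains $\bpi$ and the
image of $K\setminus\{0\}$ under $I+\tau Q^\eps$. The cone
$K''=\sum_aK'P_a$ satisfies $K'\subset K''\subset K$, and is generated by
finitely many left eigenvectors of $D$. For such a generator $v$, with
eigenvalue $\lambda$,
\[
v\big(I+\tau'(Q^\eps-D)\big)=\frac{\tau'}{\tau}\,v(I+\tau Q^\eps)
+\Big(1-\frac{\tau'}{\tau}-\tau'\lambda\Big)v .
\]
This is interior to $K''$ for small $\tau'>0$, so Lemma~\ref{lem:cone}(b)
applies. Conversely, if an MMPP has all switching rates positive, then
subtracting $\eps(\one\bpi-I)$ from $C$ leaves an MMPP for small $\eps$.

(b) For order one there is nothing to prove. Otherwise repeat the proof of
Corollary~\ref{cor:ae} with $D$ fixed. The Cox RAPs form a closed set by
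Theorem~\ref{thm:cox}, and (a) replaces Proposition~\ref{prop:restart}.

(c) We have $K=\sum_aKP_a$. Each $KP_a$ is a closed pointed cone spanning an
eigenspace of dimension at most two, so it is generated by a basis of that
eigenspace. Hence $K$ is generated by a basis of $\R^p$, which we scale so
that $v\one=1$ for each member $v$. In this basis $\bpi\ge0$, $D$ is
diagonal, and $e^{Qt}\ge0$ for all $t\ge0$. So $Q$ is a generator.
\end{proof}

\section{Undecidability for MAP, MMPP and MSPP}\label{sec:und}

The results above leave exceptional cases. We now show that no algorithm
settles them all.

\begin{theorem}\label{thm:und}
There is an integer $p_0$ such that none of the questions (I)--(IV) is
decidable for representations with rational entries and order at most $p_0$.
This remains true if in (I) the input has $L>0$ and $-1$ is the only
eigenvalue of $C$, and if in (II)--(IV) the input is given as a positive
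MAP.
\end{theorem}

We use the fact that accepting and rejecting Turing machines are recursively
inseparable \cite[Section~7.7]{rogers}. That is, no algorithm halts on every
machine, gives one answer for all machines that accept the empty input, and
gives the opposite answer for all machines that halt and reject it. From a
machine we shall compute an instance of each question. Its answer will be no
if the machine accepts, and yes if it rejects.

\paragraph*{From machines to series:} A \emph{queue automaton} has a finite
control and a queue of letters from $\Sigma=\{1,\dots,J\}$. At each step it
removes the first letter. Depending on that letter and on its state, it
appends a possibly empty word and changes state. Such automata simulate
Turing machines \cite[Chapter~1]{manna}.

Fix one that simulates a universal machine. The simulated machine is encoded
in the non-empty initial queue $x$. A dummy letter, appended again whenever
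it is removed, keeps the queue non-empty during the simulation. On
acceptance the automaton erases the whole queue. On rejection it appends an
extra letter $J+1$, which is not used otherwise. We let its transitions be
defined for every state and every letter of $\Sigma$.

For $w=w_1\cdots w_j\in\Sigma^*$ and $n\ge1$, define a word over
$\{\la,\lb,\lc\}$ by
\[
W(w,n)=(\la\lb)^{w_1}\lc\,(\la\lb)^{w_2}\lc\cdots
(\la\lb)^{w_j}\lc\,(\lb\la)^n\lc .
\]
Adjacent letters in this word are always different.

\begin{lemma}\label{lem:series}
From a Turing machine one can compute rational series $f$ and $f^*$ over
$\{\la,\lb,\lc\}$, with rational entries and with orders independent of the
machine, that have the following properties. Both vanish outside the words
$W(w,n)$, and $f>0$ on these words. Further:
\begin{enumerate}
\item[(A)] If the machine accepts, there is a $w$ with $f(W(w,n))=\rho_n$
and $f^*(W(w,n))<0$ for all $n\ge1$.
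\item[(R)] If the machine rejects, $f$ is $\R_+$-rational and $f^*\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=2J+3$. For a word $z$ over $\{1,\dots,J+1\}$, put
$[z]=\sum_i2z_iB^{-i}\in[0,1]$. Then
\begin{equation}\label{eq:radix}
\begin{pmatrix}[z]\\1-[z]\end{pmatrix}
=G_{z_1}\cdots G_{z_k}\begin{pmatrix}0\\1\end{pmatrix},\qquad
G_a=\frac1B\begin{pmatrix}2a+1&2a\\B-2a-1&B-2a\end{pmatrix}\ge0 .
\end{equation}
For $w\in\Sigma^*$, let $v(w)$ be the word that the control would append if
the letters it removed were those of $w$. Put $\Psi(w)=x\,v(w)$ and
$g(w)=[w]-[\Psi(w)]$, and define
\[
f(W(w,n))=g(w)^2+\rho_n,\qquad f^*(W(w,n))=g(w)^2-B^{-2|w|-2}.
\]
A finite automaton can recognize the words $W(w,n)$ while writing $w$, and
another can do so while writing $n$ in unary. So \eqref{eq:radix}, (S1) and
(S2) give explicit representations of $f$ and $f^*$. The word $x$ enters
only through their initial vectors.

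If the machine accepts, let $w$ consist of all the letters removed during
the run. The queue ends empty, so $\Psi(w)=w$ and $g(w)=0$. This proves (A).

Suppose that the machine rejects. Let $z$ consist of all the letters that
enter the queue, starting with $x$ and ending with the first $J+1$. Put
$n_0=|z|$. For $w\in\Sigma^*$, let $k$ be the length of the longest common
prefix of $w$ and $z$, so that $k<n_0$. The first $k$ letters of $w$ follow
the true run, and after them the queue is not empty. Hence $\Psi(w)$ begins
with $z_1\cdots z_{k+1}$. So $w$ and $\Psi(w)$, padded with zeros, first
differ at position $k+1$. As all digits are even,
\[
|g(w)|\ge B^{-k-1}\ge\max\{B^{-n_0},B^{-|w|-1}\}.
\]
In particular $f^*\ge0$.

Now let $|w|=n_0$. Write $w=z_1\cdots z_k\,a\,s$ and
$\Psi(w)=z_1\cdots z_k\,a's'$, with letters $a\ne a'$. Let $v'$ be defined
like $v$, starting from the state reached after $w$. If $a>a'$, then for
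every $w'\in\Sigma^*$,
\[
|g(ww')|=B^{-k-1}\Big((2a-2a'-1)+[sw']+\big(1-[s'v'(w')]\big)\Big).
\]
The case $a<a'$ is symmetric. The constant term is at least $B^{-n_0}$. The
other two terms are $\R_+$-rational in $w'$, by \eqref{eq:radix} and (S2).
By (S3), $|g|-B^{-n_0}$ is $\R_+$-rational. With $c=B^{-2n_0}$, so is
$g^2-c=(|g|-B^{-n_0})(|g|+B^{-n_0})$. Finally,
\[
f(W(w,n))=\big(g(w)^2-c\big)+(c+\rho_n),
\]
so $f$ is $\R_+$-rational by Lemma~\ref{lem:rot}, (S1) and (S2).
\end{proof}

\paragraph*{From series to stationary sequences:} Let $f$ be represented by
$(\mu,A_y,\nu)$, of order $d$, and let $\gamma>0$ be a small rational
number. Define a matrix $R$ of order $1+3d$, with blocks indexed by
$0,\la,\lb,\lc$. For $y,y'\ne0$ put
\[
R_{0y}=\gamma\mu A_y,\quad R_{y'y}=\gamma A_y,\quad R_{y0}=\gamma\nu,\quad
R_{00}=1-\sum_{|W|\ge1}\gamma^{|W|+1}f(W).
\]
Write
$R=\left(\begin{smallmatrix}R_{00}&\mathbf u\\ \mathbf v&U\end{smallmatrix}\right)$.
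For small $\gamma$ the series converges absolutely, and
$R_{00}=1-\mathbf u(I-U)^{-1}\mathbf v$ is positive and rational. The
vectors
\[
\bl=\ell_0\big(1,\ \mathbf u(I-U)^{-1}\big),\qquad
\be=\begin{pmatrix}1\\(I-U)^{-1}\mathbf v\end{pmatrix}
\]
satisfy $\bl R=\bl$ and $R\be=\be$. We choose $\ell_0>0$ so that $\bl\be=1$.
Let $E_y$ be the coordinate projection onto block $y$, and put
\[
\mathcal P(y_0\cdots y_k)=\bl E_{y_0}RE_{y_1}\cdots RE_{y_k}\be .
\]
For a non-empty word $W$ over $\{\la,\lb,\lc\}$,
\begin{equation}\label{eq:exc}
\mathcal P(0W0)=\ell_0\gamma^{|W|+1}f(W).
\end{equation}

So far the sign of $f$ has played no role, and the same construction applies
to $f^*$. When the series is non-negative, expanding the inverses shows that
$\mathcal P$ is the law of a stationary sequence $(\sigma_i)$. This sequence
is a concatenation of independent blocks $0W$, where $W$ has probability
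$\gamma^{|W|+1}f(W)$ and the empty word has probability $R_{00}$.

Suppose that $f$ is $\R_+$-rational. Form $R$ from a non-negative
representation of $f$, with the same $\gamma$, and delete the coordinates
that do not communicate with $0$. The result is irreducible and
non-negative, and the weights of its first-return paths to $0$ sum to one.
The total weights of the paths from each coordinate up to the next visit to
$0$ therefore form a finite, positive, invariant column vector. Conjugating
by the diagonal matrix with these entries gives a stochastic matrix, whose
blocks $0W$ have the same law as before. Thus:
\begin{description}
\item (R$'$) If the machine rejects, the law $\mathcal P$ built from $f$ is
also produced by a stochastic matrix $R$, with $\bl\ge0$, $\be=\one$ and
coordinate projections $E_y$.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
Let $(\lambda_0,\lambda_\la,\lambda_\lb,\lambda_\lc)
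=(1,\gamma,2\gamma,3\gamma)$. Let $c_0=1$, and $c_y=2+\lambda_y$ for
$y\ne0$. Put $F_1=E_\la+E_\lb$ and $F_2=E_0+E_\lc$. We use three
representations:
\begin{align}
D&=\sum_y\lambda_yE_y, & C&=2(R-I)-D, & \bpi&=\bl; \label{eq:A}\\
C&=-\sum_yc_yE_y, & D&=-CR, & \bpi&\propto\bl(-C)^{-1}; \label{eq:B}\\
C&=\begin{pmatrix}-I&F_2\\0&-I\end{pmatrix}, &
D&=\begin{pmatrix}F_1R&0\\R&0\end{pmatrix}, &
\bpi&\propto(\bl,\ \bl F_2). \label{eq:C}
\end{align}
The role of $\one$ is played by $\be$ in the first two, and by two stacked
copies of $\be$ in the third. In each case the likelihood depends on
$(\bl,R,E_y,\be)$ only through $\mathcal P$. So by (R$'$), if the machine
rejects and the series used is $f$, then \eqref{eq:A} is an MMPP,
\eqref{eq:B} is an MSPP and \eqref{eq:C} is a MAP.

We first check that \eqref{eq:A} and \eqref{eq:B} are positive MAPs for
every machine and for either series. As $\gamma\to0$ we have $R\to E_0$. So
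in both cases $D\to E_0$ and $I+C/2\to E_0/2$, while $\bpi$ and $\be$ tend
to the first unit vector. The cone $\{x:\sum_{i\ge1}|x_i|\le x_0\}$ has $6d$
generators, and $E_0$ maps each of them to an interior point. Hence
Lemma~\ref{lem:cone}(a) applies to this cone for all small $\gamma$. Its
hypotheses can be tested in rational arithmetic, so a suitable $\gamma$ can
be found by search. Linear programming then yields an equivalent positive
MAP of order $6d$ with rational entries.

\smallskip\noindent\emph{Question (III).} Use \eqref{eq:A} with $f$. Since
$\mathcal P\ge0$ and $e^{Qt}$ is a Poisson mixture of powers of $R$,
condition \eqref{eq:cox} holds. So this is a Cox process for every machine.

Suppose that the machine accepts, and that $(\bpi',C',D')$ is an equivalent
MMPP with generator $Q'$. Let $E'_y$ be the projection onto its phases of
rate $\lambda_y$. Interpolation on the union of the two spectra gives a
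polynomial $\phi_y$ with $\phi_y(D)=E_y$ and $\phi_y(D')=E'_y$. Hence,
whenever adjacent letters differ,
\[
2^k\mathcal P(y_0\cdots y_k)=\bpi'E'_{y_0}Q'E'_{y_1}\cdots Q'E'_{y_k}\one ,
\]
and each factor $E'_{y_{i-1}}Q'E'_{y_i}$ is non-negative. Apply this to
$0W(w,n)0$, with $w$ from (A). The right side has the form
$\mu'(E'_\la Q'E'_\lb Q'E'_\la)^{n-1}\nu'$ with $\mu',\nu'\ge0$. By
\eqref{eq:exc}, the left side is a positive constant times
$(2\gamma)^{2n}\rho_n$. This contradicts Lemma~\ref{lem:rot}.

\smallskip\noindent\emph{Question (II).} Use \eqref{eq:A} with $f^*$. If the
machine rejects, then $f^*\ge0$ and the process is Cox as above. If it
accepts, take $y_0\cdots y_k=0W(w,1)0$. Then
\[
\bl E_{y_0}e^{Qt}E_{y_1}\cdots e^{Qt}E_{y_k}\be
=(2t)^k\mathcal P(y_0\cdots y_k)+O(t^{k+1}),
\]
which is negative for small $t>0$ by \eqref{eq:exc}. By
Theorem~\ref{thm:cox} the process is not Cox.

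\smallskip\noindent\emph{Question (IV).} Use \eqref{eq:B} with $f$. Suppose
that the machine accepts, and that $(\bpi',C',D')$ is an equivalent MSPP.
Let $E'_y$ be the projection onto the phases where $C'$ has diagonal entry
$-c_y$. Interpolating in $C$ instead of $D$, we find that
\[
\bpi'E'_{y_0}D'E'_{y_1}\cdots D'E'_{y_k}\one
=\text{const}\cdot c_{y_1}\cdots c_{y_{k-1}}\mathcal P(y_0\cdots y_k).
\]
For the words $0W(w,n)0$, the left side is $\R_+$-rational in $n$. The right
side is a positive constant times $(c_\la c_\lb\gamma^2)^n\rho_n$. This
contradicts Lemma~\ref{lem:rot}.

\smallskip\noindent\emph{Question (I).} Use \eqref{eq:C} with $f$. Put
$\kappa_i=1$ if $\sigma_i\in\{\la,\lb\}$, and $\kappa_i=2$ otherwise. For
$k\ge1$, multiplying out shows that $L(t_0,\dots,t_k)$ is a fixed positive
constant times
\[
e^{-\sum t_i}\,\bl(I+t_0F_2)R
\prod_{i=1}^{k-1}\big((F_1+t_iF_2)R\big)\,(I+t_kF_2)\be .
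\]
For $k=0$ the corresponding expression is $e^{-t_0}(1+(1+t_0)\bl F_2\be)$.
So the process is a RAP whose $i$th interval is Erlang with $\kappa_i$
stages. Arbitrarily long runs of $1$'s in $(\kappa_i)$ have positive
probability, so $L>0$ everywhere.

Suppose that the machine accepts, and take $w=w_1\cdots w_j$ from (A). The
symbol $0$ is always preceded by $0$ or $\lc$, and $\lc$ is always preceded
by $\la$ or $\lb$. So $\sigma_i=0$ exactly when $\kappa_{i-1}=\kappa_i=2$.
It follows that the pattern
\[
22\,1^{2w_1}2\cdots1^{2w_j}2\,1^{2n}\,22
\]
has probability $\mathcal P(0W(w,n)0)$ under the law of $(\kappa_i)$. With
the convention $0^0=1$,
\[
L(0,t_1,\dots,t_k,0)
=\text{const}\cdot e^{-\sum t_i}\,\E\prod_it_i^{\kappa_i-1}.
\]
Set $t_i=0$ at each $1$ of the pattern, and $t_i=t$ at each of its $j+4$
symbols $2$. Multiply by $(e^t/t)^{j+4}$ and let $t\to\infty$. The limit is
the same constant times the probability of the pattern, and so is a positive
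multiple of $\gamma^{2n}\rho_n$.

If $(\bpi',C',D')$ were an equivalent MAP, the expression before the limit
would be $\mu_t(D')^{2n}\nu_t$, with vectors $\mu_t,\nu_t\ge0$ that do not
depend on $n$. As a sequence in $n$, it would lie in the cone generated by
the finitely many entry sequences of $(D')^{2n}$. That cone is closed under
pointwise limits, and all its members are $\R_+$-rational. This again
contradicts Lemma~\ref{lem:rot}.

\smallskip
For each question, every machine yields an admissible instance of bounded
order. The answer is no if the machine accepts and yes if it rejects. A
decision procedure would therefore separate the two kinds of machine.
\end{proof}

Call a property of representations \emph{refutable} if some algorithm halts
on a rational input exactly when the property fails. Decidable conditions on
the eigenvalues of $C$, $D$ and their products are refutable. So are, for
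irreducible MAPs, the four burstiness properties of \cite{an}, since a
failure is witnessed by a strict inequality between computable numbers. The
conjunction of any effectively listed family of refutable properties is
refutable.

\begin{corollary}
For each of (I), (III) and (IV), with inputs as in Theorem~\ref{thm:und},
the following hold.
\begin{enumerate}
\item[(a)] When the required representation exists, its least order is not
bounded by any computable function of the input.
\item[(b)] No refutable property is necessary and sufficient for its
existence.
\end{enumerate}
\end{corollary}

\begin{proof}
For given $m$, an equivalent MAP, MMPP or MSPP of order $m$ is a real
solution of finitely many polynomial equations and inequalities with
rational coefficients. Its existence is decidable by Tarski's theorem. A
computable bound on $m$ would therefore decide the question. So would
running the search over $m=1,2,\dots$ in parallel with the algorithm that
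refutes a property as in (b).
\end{proof}

\section{Conclusion}\label{sec:con}

For stationary processes, arbitrarily rare restarts turn every RAP into a
MAP and every Cox RAP into an MMPP. Among RAPs, the MAPs with all rates
positive are identified by two inequalities on the hazard rate. Without
restarts, however, no algorithm recognizes MAPs among RAPs, or MMPPs and
MSPPs among MAPs. In particular, no effectively listed family of refutable
burstiness properties characterizes either of the two diagonal classes.

We have not tried to minimize $p_0$, and we do not know the smallest order
at which each question becomes undecidable. We also do not know whether the
equivalent conditions of Theorem~\ref{thm:char} are decidable. Finally, our
inputs for (III) and (IV) are general positive MAPs. It remains open whether
one can decide if a given MSPP is an MMPP, or if a given MMPP is an MSPP.

\begin{thebibliography}{99}

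\bibitem{anderson} B.~D.~O. Anderson. The realization problem for hidden
Markov models. \emph{Math. Control Signals Systems}, 12:80--120, 1999.

\bibitem{an} A.~Asanjarani and Y.~Nazarathy. Stationary Markovian arrival
processes: results and open problems. \emph{ANZIAM J.}, 64:54--68, 2022.
arXiv:1905.01736.

\bibitem{ab} S.~Asmussen and M.~Bladt. Point processes with
finite-dimensional conditional probabilities. \emph{Stochastic Process.
Appl.}, 82:127--142, 1999.

\bibitem{bg} N.~G. Bean and D.~A. Green. When is a MAP Poisson?
\emph{Math. Comput. Modelling}, 31(10--12):31--46, 2000.

\bibitem{bf} L.~Benvenuti and L.~Farina. A tutorial on the positive
realization problem. \emph{IEEE Trans. Automat. Control}, 49:651--664, 2004.

\bibitem{br} J.~Berstel and C.~Reutenauer. \emph{Noncommutative Rational
Series with Applications}. Cambridge University Press, 2011.

\bibitem{dvj} D.~J. Daley and D.~Vere-Jones. \emph{An Introduction to the
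Theory of Point Processes, Volume I}. Springer, second edition, 2003.

\bibitem{fr} M.~Fox and H.~Rubin. Functions of processes with Markovian
states. \emph{Ann. Math. Statist.}, 39:938--946, 1968.

\bibitem{heller} A.~Heller. On stochastic processes derived from Markov
chains. \emph{Ann. Math. Statist.}, 36:1286--1291, 1965.

\bibitem{kingman} J.~F.~C. Kingman. On doubly stochastic Poisson processes.
\emph{Proc. Cambridge Philos. Soc.}, 60:923--930, 1964.

\bibitem{lalley} S.~P. Lalley. Regenerative representation for
one-dimensional Gibbs states. \emph{Ann. Probab.}, 14:1262--1271, 1986.

\bibitem{manna} Z.~Manna. \emph{Mathematical Theory of Computation}.
McGraw-Hill, 1974.

\bibitem{neuts} M.~F. Neuts. A versatile Markovian point process.
\emph{J. Appl. Probab.}, 16:764--779, 1979.

\bibitem{oc} C.~A. O'Cinneide. Characterization of phase-type distributions.
\emph{Stochastic Models}, 6:1--57, 1990.

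\bibitem{paz} A.~Paz. \emph{Introduction to Probabilistic Automata}.
Academic Press, 1971.

\bibitem{peralta} O.~Peralta. Rational arrival processes with strictly
positive densities need not be Markovian. arXiv:2603.28047, 2026.

\bibitem{rogers} H.~Rogers. \emph{Theory of Recursive Functions and
Effective Computability}. McGraw-Hill, 1967.

\bibitem{seneta} E.~Seneta. \emph{Non-negative Matrices and Markov Chains}.
Springer, second edition, 1981.

\bibitem{sontag} E.~D. Sontag. On certain questions of rationality and
decidability. \emph{J. Comput. System Sci.}, 11:375--381, 1975.

\bibitem{telek} M.~Telek. The two-matrix problem. \emph{Queueing Systems},
100, 2022.

\bibitem{vid} M.~Vidyasagar. The complete realization problem for hidden
Markov models: a survey and some new results. \emph{Math. Control Signals
Systems}, 23:1--65, 2011.

\end{thebibliography}
\end{document}
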